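# Bounding the Inefficiency of Caps in Matching Markets with Regional Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker who wants more matches in some regions can subsidize those regions or cap the others. Ikegami, Iwasaki, Matsushita and Okumura show that, with transferable utility, the optimal subsidy is weakly better than any cap. This paper determines how much better it must be in their large-market model when the constraints are regional floors. Suppose that, over the relevant range of wages, at most a fraction $d$ of the doctors of each type who leave a hospital move to another hospital. Then every cap-based policy that meets the floors loses at least $1/d^2$ times as much surplus as the optimal subsidy. If doctors have logit errors and at least a share $u$ of each type is unmatched without intervention, the factor is $((1+u)/(1-u))^2$, with no parametric assumption on hospitals. If both sides have logit errors of equal scale, the factor is the smaller of $((1+3u)/(1-u))^2$ and a second explicit expression, which takes over when $u$ is small. The bounds hold for interventions of any size and for any number of types. Examples show that all three are best possible.

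**JEL Classification Codes:** C78; D47; D61; H21.

**Keywords:** Regional Floors; Transferable Utility; Quantity Regulation; Subsidies; Diversion Ratios.

## 1 Introduction

Japan tries to staff its rural hospitals by limiting the number of residency positions in its cities. The instrument is indirect. A graduate who loses an urban position may take a rural one, but she may also take none. A rural subsidy works in the opposite direction, because some of the doctors it attracts would otherwise have been unmatched.

Ikegami, Iwasaki, Matsushita and Okumura (2022), henceforth IIMO, compare the two instruments in a matching model with transferable utility. They prove that the optimal regional taxation policy yields at least as much surplus as any cap-based policy that satisfies the same constraints. In simulations of the Japan Residency Matching Program (JRMP), two particular cap-based policies perform much worse than the optimal subsidy, and IIMO conclude that the inefficiency is inherent in caps in this application. Their theorem, however, gives only a weak inequality, and the simulations leave open whether a better-designed cap could come close to the subsidy.

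In this paper, we replace the weak inequality with the best possible multiplicative one. We work in IIMO's large-market model with regional floors, and we measure the loss of a policy from the surplus without intervention. The designer of caps is given a great deal of freedom. She may observe the idiosyncratic characteristics of each slot, remove any set of slots, and impose flexible ceilings on hospitals or regions.

Our first result requires no parametric assumption. The diversion ratio of a hospital is the fraction of its marginal doctors, of a given type, whose next-best option is another hospital. If diversion ratios are at most $d$ over the relevant range of wages, the optimal subsidy loses at most $d^2$ times as much as any cap-based policy that meets the floors (Theorem 1).

Our second result concerns logit errors, for which one statistic of the unregulated market is enough (Theorem 2). Let $u$ be the lowest unmatched rate among doctor types. With logit errors on both sides, which is the specification IIMO estimate, the supremum of the ratio of the subsidy's loss to the cap's loss is

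$$
\max\left\{\left(\frac{1-u}{1+3u}\right)^2,\;\; 1-\min_{g>1}\frac{ug^3}{(g-1)(1+ug)}\right\}.
$$

The two terms describe the two situations most favorable to caps. In the first, the cap removes a few marginal slots. In the second, it closes a highly productive hospital, and the floor is so demanding that the subsidy exhausts the unmatched doctors. The second term is the larger one for small $u$, so a second-order approximation gives the wrong constant there. Examples with one doctor type and two hospitals show that each of our constants is sharp (Theorem 3).

At $u=0.088$, the average unmatched rate in IIMO's unregulated simulation, the formula says that every cap-based policy loses at least $1.92$ times as much as the optimal subsidy. When slots are removed at random, a further explicit factor applies (Proposition 1).

**Related literature.** The closest result is the dominance theorem of IIMO (Section 4.1 and Appendix A.2), which corresponds to a factor of one. Their model combines the regional constraints of Kamada and Kojima (2015) with the separable matching model of Choo and Siow (2006) and Galichon and Salanié (2022). Kojima, Sun and Yu (2020) and Jalota, Ostrovsky and Pavone (2022) study the existence of equilibrium with transfers and constraints. Benabbou et al. (2020) bound the welfare cost of diversity constraints themselves, whereas we compare two instruments for meeting the same constraints.

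That a quantity target is best pursued with the most direct instrument is the targeting principle of Bhagwati and Srinivasan (1969). Jacobsen et al. (2020) quantify the cost of imperfectly targeted taxes with regression statistics, using quadratic welfare expressions. For quadratic losses, constants of the form of $d^2$ and of the first term above come from Wielandt's inequality (Horn and Johnson, 2013, Section 7.4). Our bounds involve no such approximation and allow wages to adjust on both sides of the market. Several ingredients are borrowed: deadweight loss as a Bregman divergence (see Kang, 2024), lattice comparative statics (Topkis, 1978), and diversion ratios (see Conlon and Mortimer, 2021). The misallocation behind Proposition 1 is the one emphasized by Glaeser and Luttmer (2003).

## 2 Model

**Matching market.** There are finite sets $X$ of doctor types, called schools, and $Y$ of hospitals. School $x$ has a mass $n_x>0$ of doctors, and hospital $y$ has a mass $m_y>0$ of slots and lies in region $z(y)$. A match between a doctor of $x$ and a slot of $y$ generates surplus $\Phi_{xy}+\epsilon_y+\eta_x$. The doctor's error $\epsilon\in\mathbb R^Y$ has distribution $P_x$, and the slot's error $\eta\in\mathbb R^X$ has distribution $Q_y$. Errors are measured relative to the outside option, so unmatched agents receive zero. The following assumption is maintained throughout.

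**Assumption 1.** Each $P_x$ and $Q_y$ has a finite mean and an everywhere positive density.

A side is *logit* if its errors are i.i.d. standard Gumbel before the outside option's error is subtracted. For $U,V\in\mathbb R^{X\times Y}$, let

$$
G(U)=\sum_x n_x\,\mathbb E\Big[\max_y\,(U_{xy}+\epsilon_y)^+\Big],\qquad
H(V)=\sum_y m_y\,\mathbb E\Big[\max_x\,(V_{xy}+\eta_x)^+\Big].
$$

These functions are continuously differentiable and strictly convex. Their gradients are the supply of doctors and the demand for them. They are also submodular, because the maximum of coordinates is submodular. Adding the same nonnegative amount to all of a hospital's utilities only induces vacant slots to hire, so

$$
\nabla H(V+t)\ge\nabla H(V)\qquad\text{whenever } t_{xy}=t_y\ge0. \tag{1}
$$

A *matching* is a matrix $\mu\ge0$ with $\mu_{x0}:=n_x-\sum_y\mu_{xy}\ge0$ and $\mu_{0y}:=m_y-\sum_x\mu_{xy}\ge0$. The convex conjugates $G^*$ and $H^*$ are finite and continuous on the set of matchings. In its interior, their gradients are the inverses of $\nabla G$ and $\nabla H$ (Rockafellar, 1970, Theorems 10.2 and 26.5). Social surplus is

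$$
W(\mu)=\mu\cdot\Phi-G^*(\mu)-H^*(\mu).
$$

No assignment of individuals with aggregate matching $\mu$ generates more than $W(\mu)$. Indeed, the doctors' realized errors sum to at most $G(U)-\mu\cdot U$ for every $U$, and likewise for the slots. As in IIMO, payments to and from the government are welfare-neutral.

**No intervention and the optimal subsidy.** The equilibrium without intervention is the maximizer $\mu^0$ of $W$. Its utilities satisfy $\mu^0=\nabla G(U^0)=\nabla H(V^0)$ and $U^0+V^0=\Phi$. We write $L(\mu)=W(\mu^0)-W(\mu)$.

The policymaker requires at least $\underline o_z$ matches in each region $z$. We assume that some matching exceeds all floors strictly. Let $\mu^*$ maximize $W$ subject to the floors. By Theorem 1 of IIMO, $\mu^*$ is the equilibrium under subsidies $s_z\ge0$ that vanish wherever the floor is slack. Writing $s_{xy}=s_y=s_{z(y)}$, we have

$$
\mu^*=\nabla G(U^*)=\nabla H(V^*),\qquad U^*+V^*=\Phi+s.
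$$

The loss of the optimal subsidy is $L^{\mathsf{OS}}=L(\mu^*)$.

**Cap-based policies.** IIMO define a cap-based policy as the removal of a set of slots. We also allow ceilings that leave hospitals free to decide which slots to fill.

**Definition 1.** A *cap-based policy* retains, at each hospital $y$, an arbitrary submeasure of $m_yQ_y$. It may also impose ceilings on the total hires of hospitals or groups of hospitals. A hospital with no remaining slots, or with a zero ceiling, is *closed*. In an *equilibrium* under the policy:

1. doctors choose optimally at utilities $U$, with $U_{xy}=-\infty$ exactly at closed hospitals;
2. the remaining slots of each open hospital choose optimally at utilities $\Phi_{xy}-U_{xy}-t_y$, where $t_y\ge0$ is the shadow cost of the ceilings that apply to $y$;
3. supply equals demand for every pair $(x,y)$.

Removed slots receive zero. Below, "a cap-based policy that meets the floors" refers to a policy together with any of its equilibria whose matching $\mu$ satisfies the floors. Its loss $L^{\mathsf{cap}}$ is $W(\mu^0)$ minus the surplus generated in that equilibrium. In particular, $L^{\mathsf{cap}}\ge L(\mu)\ge L^{\mathsf{OS}}$, which is IIMO's dominance result in this setting.

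## 3 Theoretical Results

### 3.1 Lower Bounds on the Loss from Caps

When $G$ is twice differentiable and $\partial^2G/\partial U_{xy}^2>0$, define the *diversion ratio*

$$
d_{xy}(U)=-\sum_{y'\ne y}\frac{\partial^2G(U)}{\partial U_{xy}\,\partial U_{xy'}}\Bigg/\frac{\partial^2G(U)}{\partial U_{xy}^2}.
$$

Of the doctors of school $x$ who leave hospital $y$ after a small wage cut, a fraction $d_{xy}$ go to other hospitals and the rest become unmatched.

**Theorem 1.** *Let $G$ be twice continuously differentiable, and let $d\in(0,1)$. Consider a cap-based policy that meets the floors, with doctors' utilities $U$. Suppose that all diversion ratios are defined and at most $d$ at every $U'\in\mathbb R^{X\times Y}$ with $U\le U'\le U^*$. Then*

$$
L^{\mathsf{OS}}\le d^2\,L^{\mathsf{cap}}.
$$

*Proof.* See Appendix A.2. ∎

The square reflects two disadvantages of a cap. To place one more doctor in a rural hospital, it must displace at least $1/d$ doctors. To have the effect of one yen of rural subsidy, it must depress urban wages by at least $1/d$ yen.

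With logit doctors, no hypothesis on the regulated market is needed. For $u\in(0,1)$, define

$$
\Gamma_1(u)=\left(\frac{1-u}{1+u}\right)^2,\qquad
\Gamma_2(u)=\max\left\{\left(\frac{1-u}{1+3u}\right)^2,\;1-\min_{g>1}\frac{ug^3}{(g-1)(1+ug)}\right\}.
$$

The minimum is attained at $g=3/\big(1-u+\sqrt{1+u+u^2}\big)$. Both functions are decreasing in $u$ and smaller than one.

**Theorem 2.** *Suppose that $\mu^0_{x0}\ge u\,n_x$ for every school $x$. For any floors and any cap-based policy that meets them:*

1. *if the doctor side is logit, then $L^{\mathsf{OS}}\le\Gamma_1(u)\,L^{\mathsf{cap}}$;*
2. *if both sides are logit, then $L^{\mathsf{OS}}\le\Gamma_2(u)\,L^{\mathsf{cap}}$.*

*Proof.* See Appendix A.3. ∎

As $u\to0$, the two terms of $\Gamma_2$ are $1-8u+O(u^2)$ and $1-\tfrac{27}{4}u+O(u^2)$, so the second is the larger. Numerically, they cross near $u=0.054$.

Both proofs begin by eliminating the hospital side. Under a cap, hospitals would like to hire more at the going wages. Together with submodularity, this reduces the comparison to an inequality that involves one school at a time. This is why the constants do not depend on the number of schools, hospitals or regions.

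### 3.2 Sharpness of the Bounds

**Theorem 3.** *For all $d,u\in(0,1)$, none of the constants $d^2$, $\Gamma_1(u)$ and $\Gamma_2(u)$ can be replaced by a smaller number. This is so even with one school, two hospitals, one floor, and a policy that only removes slots.*

The proof consists of two examples. In both, a single logit school has mass one. Hospital 1 is urban, and hospital 2 is rural and carries the floor. We write $\mu_1,\mu_2$ for hires and $\mu_0$ for unmatched doctors. We specify $\mu^0$ directly, since any interior matching is the equilibrium without intervention for $\Phi=\nabla G^*(\mu^0)+\nabla H^*(\mu^0)$.

**Example 1 (Removing marginal slots).** Let the slots' errors be logit errors multiplied by $\beta>0$.

*No intervention.* Each hospital hires $(1-u)/2$ doctors and has a mass $v$ of vacancies. The Hessian of $L$ at $\mu^0$ is

$$
\alpha\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
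\alpha=\frac1u+\frac{2(1+\beta)}{1-u}+\frac\beta v,\qquad \rho=\frac1{u\alpha}.
$$

*Cap-based policy.* For small $\varepsilon>0$, retain the mass $\mu_1=\mu_1^0-\varepsilon$ of urban slots with the highest errors. Let $\mu_2$ minimize $L(\mu_1,\cdot)$, so that the rural market clears at $U=\nabla G^*(\mu)$. By the implicit function theorem,

$$
\mu_2=\mu_2^0+\rho\varepsilon+O(\varepsilon^2),\qquad \partial_1L(\mu)=-\alpha(1-\rho^2)\varepsilon+O(\varepsilon^2)<0.
$$

The last inequality says that even the worst remaining urban slot wants to hire. Hence $\mu$ is an equilibrium. It uses the best slots at each hospital, so its surplus is $W(\mu)$, and $L^{\mathsf{cap}}=\tfrac12\alpha(1-\rho^2)\varepsilon^2+O(\varepsilon^3)$.

*Optimal subsidy policy.* Set the floor at $\mu_2$. The floor binds, and minimizing $L$ over urban hires gives $L^{\mathsf{OS}}=\tfrac12\alpha(1-\rho^2)(\rho\varepsilon)^2+O(\varepsilon^3)$.

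*Comparison.* Letting $\varepsilon\to0$ and then $v\to\infty$,

$$
\frac{L^{\mathsf{OS}}}{L^{\mathsf{cap}}}\longrightarrow\left(\frac{1-u}{1+(1+2\beta)u}\right)^2.
$$

Taking $\beta=1$ gives the first term of $\Gamma_2(u)$, and $\beta\to0$ gives $\Gamma_1(u)$. As $\varepsilon\to0$, the diversion ratios between $U$ and $U^*$ converge uniformly to $(1-u)/(1+u)$. Choosing $u$ so that this number is just below $d$, and letting $\beta\to0$, shows that $d^2$ is sharp.

**Example 2 (Closing a productive hospital).** Let both sides be logit. We need only consider the case in which the second term of $\Gamma_2(u)$ is positive. Let $g$ attain the minimum in that term, and put

$$
r=\frac{1-ug^2}{g},\qquad \sigma=1-u-r=\frac{(g-1)(1+ug)}{g}.
$$

The term equals $1-ug^2/\sigma$. Since $g(ug^2-\sigma)=(g-1)(ug^2-1)+ug$ is negative, we have $ug^2<1$, and thus $r>0$.

*No intervention.* The urban hospital hires $\sigma$ doctors and has vacancies $1/v$. The rural hospital hires $r$ and has vacancies $v$. With $\Lambda(a,b)=a\log(a/b)-a+b$, the loss of any matching $\nu$ is

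$$
L(\nu)=2\Lambda(\nu_1,\sigma)+2\Lambda(\nu_2,r)+\Lambda(\nu_0,u)+\Lambda\big(\tfrac1v+\sigma-\nu_1,\tfrac1v\big)+\Lambda(v+r-\nu_2,v).
$$

Hence $L(\nu)=(\sigma-\nu_1)\log v+O(1)$ as $v\to\infty$, uniformly in $\nu$.

*Cap-based policy.* Close the urban hospital. The equilibrium satisfies $\mu_2+\mu_0=1$ and $\mu_2^2/\mu_0=(r^2/u)(v+r-\mu_2)/v$. Therefore $(\mu_2,\mu_0)\to(rg,ug^2)$, and $L^{\mathsf{cap}}=L(\mu)=\sigma\log v+O(1)$.

*Optimal subsidy policy.* Set the floor at $\mu_2$. Every matching that meets it has $\nu_1\le1-\mu_2=\mu_0$. Thus $L^{\mathsf{OS}}\ge(\sigma-\mu_0)\log v-O(1)$.

*Comparison.* The limit inferior of $L^{\mathsf{OS}}/L^{\mathsf{cap}}$ is at least $1-ug^2/\sigma$. This completes the proof of Theorem 3. ∎

### 3.3 Random Removal of Slots

Neither example removes a good slot while keeping a worse one at the same hospital. Lowering $m_y$ with $Q_y$ held fixed does so, because it amounts to removing slots at random. Let $\mathrm{KL}(a\|b)=\Lambda(a,b)+\Lambda(1-a,1-b)$.

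**Proposition 1.** *Suppose that the hospital side is logit. Consider a policy without ceilings that retains a fraction $\lambda_y\in(0,1]$ of each hospital's slots, independently of their errors, with $\lambda_y<1$ for some $y$. Let $f_y$ be the equilibrium fill rate of the retained slots, and put*

$$
\chi=\max_{y:\lambda_y<1}\frac{\mathrm{KL}(\lambda_yf_y\,\|\,f_y)}{(1-\lambda_y)\log\frac1{1-f_y}}.
$$

*Then $\chi<1$, and whenever Theorem 1 or 2 applies to this policy, its constant may be multiplied by $\chi$.*

*Proof.* See Appendix A.4. ∎

## 4 Implications for the Counterfactual Simulations

Table 1 reports the factor by which the loss of any cap-based policy must exceed that of the optimal subsidy.

**Table 1: Sharp Lower Bounds on $L^{\mathsf{cap}}/L^{\mathsf{OS}}$ (rounded)**

| Lowest unmatched rate $u$ | 0.02 | 0.05 | 0.088 | 0.15 | 0.25 |
|---|---|---|---|---|---|
| Doctor side logit | 1.08 | 1.22 | 1.42 | 1.83 | 2.78 |
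| Both sides logit | 1.15 | 1.46 | 1.92 | 2.91 | 5.44 |

IIMO's simulation without caps has a match rate of $0.912$ in 2017. If every school had this rate, Theorem 2 would imply that the optimal subsidy eliminates more than 47 percent of the loss of any cap-based policy that meets the floors. This would hold whatever the surplus matrix and the floors. By Theorem 3, no share above $1-\Gamma_2(0.088)\approx0.479$ follows from the unmatched rate alone.

IIMO simulate the status quo by lowering capacities, which is the kind of policy covered by Proposition 1. For instance, $\lambda_y=0.9$ and $f_y=0.85$ at all capped hospitals give $\chi\approx0.13$, and the lower bound rises from $1.92$ to more than $14$.

These numbers are illustrations. The theorem uses the lowest unmatched rate across schools, not the average, and IIMO convert the two sides' utilities into yen at different rates. Their reported ratio of losses exceeds $400$, far above these bounds, so its size reflects features of the estimated market and of the particular caps in force.

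## 5 Conclusion

This paper turns the weak dominance of subsidies over caps into sharp bounds for large matching markets with regional floors. When some displaced doctors leave the market, no design of caps can avoid a proportional excess loss. The exact guarantee is determined by the diversion ratio in general, and by the unmatched rate under logit errors.

The results concern transferable utility equilibria in which public funds carry no extra cost. They cover flexible regional ceilings with endogenous wages, but not deferred acceptance run at fixed salaries. How the constants change when subsidies are costly to finance remains open.

## Appendix A. Omitted Proofs

Vector inequalities, $\vee$, $\wedge$ and positive parts are taken coordinatewise. For a convex function $F$, let $D_F(\mu|\nu)=F(\mu)-F(\nu)-\nabla F(\nu)\cdot(\mu-\nu)\ge0$.

### A.1 Preliminary Results

Put $F=-W$. Then $\nabla F(\mu^0)=0$ and $\nabla F(\mu^*)=s$, so $L(\mu)=D_F(\mu|\mu^0)$. If $\mu$ meets the floors, complementary slackness gives $s\cdot(\mu-\mu^*)\ge0$, and hence $D_F(\mu|\mu^*)\le L(\mu)-L^{\mathsf{OS}}$. It therefore suffices to prove, for the appropriate $c\in(0,1)$, that

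$$
D_F(\mu|\mu^*)\ge c\,D_F(\mu|\mu^0). \tag{A.1}
$$

Indeed, (A.1) yields

$$
L^{\mathsf{OS}}\le(1-c)L(\mu)\le(1-c)L^{\mathsf{cap}}. \tag{A.2}
$$

Call $\mu$ *rationed* if $\mu=\nabla G(U)\le\nabla H(\Phi-U)$ for some $U\in\mathbb R^{X\times Y}$. Rationed matchings are interior. If a cap-based policy closes no hospital, its equilibrium matching is rationed: the remaining slots demand at most $\nabla H(\Phi-U-t)$, which is at most $\nabla H(\Phi-U)$ by (1).

If some hospitals are closed, let $U^j$ equal $U$ at open hospitals and $U^0-j$ at closed ones. Then $\mu^j=\nabla G(U^j)\to\mu$ as $j\to\infty$. At open hospitals, $\mu^j\le\mu\le\nabla H(\Phi-U^j)$. At closed hospitals, $\mu^j\to0$, while $\nabla H(\Phi-U^j)\ge\mu^0>0$ by (1). So $\mu^j$ is rationed for large $j$. Since $U^j\ge U$, it also inherits the hypothesis on diversion ratios in Theorem 1.

Both sides of (A.1) are continuous in $\mu$. It is thus enough to prove (A.1) for rationed matchings, whether or not they meet the floors. Through Appendix A.3, fix a rationed $\mu$ with utilities $U$, and let $p=\mu^0-\mu$.

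**Lemma A.1.** $U\le U^0\le U^*$.

*Proof.* The function $\Psi(U')=G(U')+H(\Phi-U')$ is submodular and strictly convex, and it is minimized at $U^0$. Since $\nabla\Psi(U)\le0$, convexity gives $\Psi(U\wedge U^0)\ge\Psi(U)$. Submodularity then gives $\Psi(U\vee U^0)\le\Psi(U^0)$, so $U\vee U^0=U^0$. By (1), $\nabla G(U^0)\le\nabla H(\Phi+s-U^0)$. The same argument with $\Phi+s$ in place of $\Phi$ gives $U^0\le U^*$. ∎

We decompose $F$ as a sum $K+M$ of convex functions in one of two ways. The *general decomposition* is

$$
K(\nu)=G^*(\nu),\qquad M(\nu)=H^*(\nu)-\nu\cdot\Phi.
$$

When both sides are logit, the *logit decomposition* is, up to an additive constant,

$$
K(\nu)=2\sum_{x,y}\nu_{xy}\log\nu_{xy}+\sum_x\nu_{x0}\log\nu_{x0},\qquad
M(\nu)=\sum_y\nu_{0y}\log\nu_{0y}-\nu\cdot\Phi.
$$

In both cases $K$ is a sum over schools, and it is defined for all $\nu\ge0$ with $\nu_{x0}\ge0$, regardless of hospital capacities. Let $\pi,\pi^0,\pi^*$ be the gradients of $K$ at $\mu,\mu^0,\mu^*$.

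**Lemma A.2.** *Under either decomposition, $\pi\le\pi^0$, and there is $\hat\pi$ with $\pi\le\hat\pi\le\pi^*$ such that*

$$
D_F(\mu|\mu^0)\le D_K(\mu|\mu^0)+p\cdot(\hat\pi-\pi^0)+D_M(\mu|\mu^*). \tag{A.3}
$$

*Proof.* Inequality (A.3) is equivalent to $D_M(\mu|\mu^*)\ge D_M(\mu|\mu^0)-p\cdot(\hat\pi-\pi^0)$.

*General decomposition.* Here $(\pi,\pi^0,\pi^*)=(U,U^0,U^*)$, so $\pi\le\pi^0$ by Lemma A.1. Let

$$
h(V)=H(V)+H^*(\mu)-\mu\cdot V,
$$

so that $D_M(\mu|\mu^0)=h(V^0)$ and $D_M(\mu|\mu^*)=h(V^*)$. Put $\bar V=\Phi-U$. Because $\mu$ is rationed, $\nabla h(\bar V)\ge0$, and convexity gives $h(V^*\vee\bar V)\ge h(\bar V)$. Submodularity then gives $h(V^*\wedge\bar V)\le h(V^*)$.

Let $\hat\pi=\Phi-(V^*\wedge\bar V)=(U^*-s)\vee U$, which lies between $U$ and $U^*$. Since $\nabla h(V^0)=p$,

$$
h(V^*)\ge h(\Phi-\hat\pi)\ge h(V^0)-p\cdot(\hat\pi-U^0).
$$

*Logit decomposition.* Here $\pi_{xy}=1+\log(\mu_{xy}^2/\mu_{x0})$ and $D_M(\mu|\nu)=\sum_y\Lambda(\mu_{0y},\nu_{0y})$. The equilibrium conditions give

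$$
\pi^0_{xy}=1+\Phi_{xy}+\log\mu^0_{0y},\qquad \pi^*_{xy}=1+\Phi_{xy}+\log(e^{s_y}\mu^*_{0y}).
$$

Let $\bar b_y=m_y/(1+\sum_xe^{\Phi_{xy}-U_{xy}})$. Rationing means that $\mu_{xy}\le\bar b_ye^{\Phi_{xy}-U_{xy}}$. Summing over $x$ gives $\bar b_y\le\mu_{0y}$. Substituting $e^{U_{xy}}=\mu_{xy}/\mu_{x0}$ gives

$$
\pi_{xy}\le1+\Phi_{xy}+\log\bar b_y.
$$

From $U\le U^0$ we obtain $\bar b_y\le\mu^0_{0y}$, and so $\pi\le\pi^0$. From $\Phi-U\ge V^*-s$ and $s\ge0$ we obtain $\bar b_y\le e^{s_y}\mu^*_{0y}$.

Define $b_y=\min\{\mu_{0y},e^{s_y}\mu^*_{0y}\}\ge\bar b_y$ and $\hat\pi_{xy}=1+\Phi_{xy}+\log b_y$. Then $\pi\le\hat\pi\le\pi^*$. Either $b_y=\mu_{0y}$ or $\mu^*_{0y}\le b_y\le\mu_{0y}$, which gives the first inequality below. The second is the convexity of $\Lambda(a,b)$ in $\log b$:

$$
\Lambda(\mu_{0y},\mu^*_{0y})\ge\Lambda(\mu_{0y},b_y)\ge\Lambda(\mu_{0y},\mu^0_{0y})+(\mu^0_{0y}-\mu_{0y})\log\frac{b_y}{\mu^0_{0y}}.
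$$

Since $\mu^0_{0y}-\mu_{0y}=-\sum_xp_{xy}$, summing over $y$ completes the proof. ∎

### A.2 Proof of Theorem 1

Write $\mathcal B(U',U)=G(U')-G(U)-\nabla G(U)\cdot(U'-U)$.

**Lemma A.3.** *If diversion ratios are at most $d$ between $U$ and $U^*$, and $U\le\hat U\le U^*$, then $\mathcal B(U^*,U)\ge(1-d^2)\,\mathcal B(\hat U,U)$.*

*Proof.* Both sides are sums over schools, so we may assume that there is one school. Between $U$ and $U^*$, submodularity and the hypothesis show that the symmetric Hessian $J$ of $G$ satisfies

$$
J_{yy}>0,\qquad J_{yy'}\le0\quad(y'\neq y),\qquad \sum_{y'\ne y}|J_{yy'}|\le d\,J_{yy}. \tag{A.4}
$$

Averages of such matrices also satisfy (A.4).

We lower utilities from $\hat U$ to $U$ at a common speed. Let $a=\hat U-U$. For $0\le\tau\le\bar\tau:=\max_ya_y$, put $a^\tau_y=\min\{a_y,\tau\}$ and $\nu^\tau=\nabla G(\hat U-a^\tau)$. Define

$$
\ell(\tau)=\mathcal B(\hat U,\hat U-a^\tau),\qquad
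q(\tau)=\max_{0\le b\le U^*-\hat U}\big\{b\cdot\nu^\tau-G(\hat U+b)+G(\hat U)\big\}.
$$

Both functions vanish at $\tau=0$. Taking $b=U^*-\hat U$ shows that $\mathcal B(U^*,U)\ge\ell(\bar\tau)-q(\bar\tau)$, where $\ell(\bar\tau)=\mathcal B(\hat U,U)$.

The maximizer $b=b(\tau)$ is unique by strict convexity. Both functions are therefore continuous and piecewise continuously differentiable, with $\ell'=-a^\tau\cdot\dot\nu$ and, by the envelope theorem, $q'=b\cdot\dot\nu$. It suffices to show that $q'\le d^2\ell'$ at each $\tau\in(0,\bar\tau)$ that differs from all the $a_y$.

Put $v=b+a^\tau\ge0$. If $b_y>0$, optimality gives $\partial_yG(\hat U+b)\le\nu^\tau_y$. This says that $(\bar Jv)_y\le0$, where $\bar J$ is the average Hessian on the segment from $\hat U-a^\tau$ to $\hat U+b$. By (A.4), $v_y\le d\max_{y'}v_{y'}$. Since $\max_{y'}v_{y'}\ge\tau>0$, the maximum is attained only where $b$ vanishes, and so it equals $\tau$. Thus

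$$
b_y>0\implies b_y+a^\tau_y\le d\tau.
$$

Let $S=\{y:a_y>\tau\}$. It follows that $b_y+d^2a_y^\tau$ equals $d^2\tau$ on $S$ and is at most $d\tau$ outside $S$.

Now $\dot\nu=-J\mathbf 1_S$, with $J$ evaluated at $\hat U-a^\tau$. Hence $\dot\nu_y\ge0$ outside $S$. Let $O=-\sum_{y\in S}\dot\nu_y=\sum_{y,y'\in S}J_{yy'}$. By (A.4),

$$
\sum_{y\notin S}\dot\nu_y\le d\sum_{y\in S}J_{yy}-\sum_{\substack{y,y'\in S\\ y\ne y'}}|J_{yy'}|\le d\,O.
$$

Therefore $q'-d^2\ell'=(b+d^2a^\tau)\cdot\dot\nu\le-d^2\tau O+d\tau\cdot dO=0$. ∎

*Proof of Theorem 1.* Use the general decomposition. Then $D_K(\mu|\mu^0)=\mathcal B(U^0,U)$ and $D_K(\mu|\mu^*)=\mathcal B(U^*,U)$. The convex function $\mathcal B(\cdot,U)$ has gradient $p$ at $U^0$. So (A.3) and Lemma A.3 give

$$
D_F(\mu|\mu^0)\le\mathcal B(\hat\pi,U)+D_M(\mu|\mu^*)\le\frac{D_K(\mu|\mu^*)+D_M(\mu|\mu^*)}{1-d^2}.
$$

This is (A.1) with $c=1-d^2$. ∎

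### A.3 Proof of Theorem 2

For part 1, use the general decomposition and set $k=1$. For part 2, use the logit decomposition and set $k=2$. In both cases,

$$
D_K(\nu|\mu)=k\sum_{x,y}\Lambda(\nu_{xy},\mu_{xy})+\sum_x\Lambda(\nu_{x0},\mu_{x0}).
$$

The key step considers refilling a fraction $c$ of each lost match from the pool of unmatched doctors.

**Lemma A.4.** *Let $c=1-\Gamma_k(u)$. Then $\mu+cp^+$ lies in the domain of $K$, and*

$$
D_K(\mu+cp^+|\mu)\le c\,D_K(\mu^0|\mu).
$$

*Proof of Theorem 2, given Lemma A.4.* We have $D_K(\mu|\mu^0)+D_K(\mu^0|\mu)=p\cdot(\pi^0-\pi)$ and $0\le\hat\pi-\pi\le\pi^*-\pi$. Hence (A.3) implies

$$
D_F(\mu|\mu^0)\le p^+\cdot(\pi^*-\pi)-D_K(\mu^0|\mu)+D_M(\mu|\mu^*).
$$

Multiplying by $c<1$ and applying Lemma A.4,

$$
\begin{aligned}
c\,D_F(\mu|\mu^0)&\le cp^+\cdot(\pi^*-\pi)-D_K(\mu+cp^+|\mu)+D_M(\mu|\mu^*)\\
&=D_K(\mu|\mu^*)-D_K(\mu+cp^+|\mu^*)+D_M(\mu|\mu^*)\\
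&\le D_F(\mu|\mu^*).
\end{aligned}
$$

The equality follows by expanding the definition of $D_K$. This is (A.1). ∎

*Proof of Lemma A.4.* We treat each school separately, normalize its mass to one, and drop the index $x$. Since $\Gamma_k$ is decreasing, we may take $u$ to be the school's own unmatched rate $\mu^0_0$, provided that we prove the claim for every $0<c\le1-\Gamma_k(u)$.

Define $g>0$ by $\mu_0=ug^k$. The inequality $\pi\le\pi^0$ of Lemma A.2 says that $\mu_y\le g\mu^0_y$ for all $y$. If $g\le1$, equality of total masses forces $\mu=\mu^0$, and there is nothing to prove. Assume $g>1$.

Let $S=\{y:p_y>0\}$ and $R=Y\setminus S$, and put

$$
\sigma=\sum_{y\in S}\mu^0_y,\qquad r=\sum_{y\in R}\mu^0_y,\qquad \delta_0=u(g^k-1),\qquad \delta_R=\sum_{y\in R}|p_y|,\qquad \Delta=\sum_{y\in S}p_y.
$$

Then

$$
u+r+\sigma=1,\qquad \delta_R\le r(g-1),\qquad 0<\Delta=\delta_0+\delta_R<\sigma. \tag{A.5}
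$$

**Step 1: There are enough unmatched doctors.** By (A.5),

$$
g\Delta=\Delta+(g-1)\Delta\le u(g^k-1)+(g-1)(1-u).
$$

For $k=1$, this gives $\mu_0/\Delta\ge ug^2/(g-1)\ge4u\ge c$. For $k=2$, it gives $\mu_0/\Delta\ge ug^3/((g-1)(1+ug))\ge c$. In both cases $c\Delta\le\mu_0$, so $\mu+cp^+$ is in the domain of $K$.

**Step 2: Reduction to a rational inequality.** For $a,b>0$, we use the following bounds, the third of which also holds at $a=0$:

$$
\begin{aligned}
\Lambda(a,b)&\ge\frac{(a-b)^2}{2\big(a+\frac23(b-a)\big)},\\
c\Lambda(a,b)-\Lambda\big(b+c(a-b),b\big)&\ge\frac{c(1-c)(a-b)^2}{2\big(a-\frac{2-c}3(a-b)\big)},\\
\Lambda(a,b)&\le\frac{(a-b)^2}{a+b}\qquad\text{if }a\le b.
\end{aligned}
$$

The first two left-hand sides equal $(a-b)^2\int_0^1\frac{w(t)}{b+t(a-b)}\,dt$, with $w(t)=1-t$ and $w(t)=c(1-t)-(c-t)^+$, respectively. These nonnegative weights have masses $\frac12$ and $\frac{c(1-c)}2$, and their normalized means are $\frac13$ and $\frac{1+c}3$. Jensen's inequality gives both bounds. The third follows from $\log t\le2(t-1)/(t+1)$ for $0<t\le1$.

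Apply the first bound to $\Lambda(u,\mu_0)$ and to the hospitals in $R$, the second to the hospitals in $S$, and the third to $\Lambda(\mu_0-c\Delta,\mu_0)$. Combining terms by the Cauchy–Schwarz inequality $\sum_i a_i^2/b_i\ge(\sum_ia_i)^2/\sum_ib_i$, we obtain

$$
cD_K(\mu^0|\mu)-D_K(\mu+cp^+|\mu)\ge\frac{ck\Delta^2}{2}\left[\frac1A+\frac{1-c}{B}-\frac{c}{k(\mu_0-c\Delta/2)}\right],
$$

where $A=ku+r+\frac23\big(\Delta+(k-1)\delta_0\big)$ and $B=\sigma-\frac{2-c}3\Delta>0$. It remains to show that

$$
\left(\frac1A+\frac{1-c}B\right)k\left(\mu_0-\frac{c\Delta}2\right)\ge c. \tag{A.6}
$$

Let $\gamma=(1-u)/(1+(2k-1)u)$, so that $c\le1-\gamma^2$. Both factors on the left of (A.6) are decreasing in $c$, and the first is positive. It therefore suffices to prove (A.6) for $c=1-\gamma^2$, which we assume from now on.

**Step 3: Normalization.** Inequality (A.6) is unchanged if all masses are divided by $1+(k-1)u$. Do so, keeping the symbols $A,B,\Delta,\delta_0$ for the rescaled quantities. Let $E$ and $T$ be the rescaled values of $ku$ and $ku+r$. The rescaled value of $\sigma$ is $1-T$. With $\kappa=(1+\gamma)^2$,

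$$
E=\frac{1-\gamma}{1+\gamma},\qquad c=\kappa E,\qquad E\le T,\qquad \Delta<1-T.
$$

Put $\theta=\delta_0/E=(g^k-1)/k\ge g-1$. Then (A.5) gives $\Delta\le T\theta$. Inequality (A.6) becomes

$$
\left(\frac1A+\frac{\gamma^2}B\right)N\ge\kappa, \tag{A.7}
$$

where

$$
A=T+\tfrac23\Delta+\tfrac23(k-1)E\theta,\qquad B=1-T-\tfrac{1+\gamma^2}3\Delta,\qquad N=1+k\theta-\tfrac12k\kappa\Delta.
$$

Both $N/B$ and $N/A$ increase in $\theta$. For $N/A$, the numerator of the derivative is $k(T+\frac23\Delta)-\frac23(k-1)E(1-\frac12k\kappa\Delta)$, which is positive because $T\ge E$. We may therefore set $\theta=\Delta/T$.

Let $\Sigma=A+B$. Direct calculation gives

$$
\Sigma=1+\omega,\qquad \omega=\Delta\left(\frac c3+\frac{2(k-1)E}{3T}\right),
$$

$$
N=\Sigma+\Delta\,\varphi(T),\qquad \varphi(T)=\frac{k-\frac23(k-1)E}{T}-\frac{k\kappa}2-\frac c3,
$$

and

$$
\left(\frac1A+\frac{\gamma^2}B\right)\Sigma=\kappa+\frac{(\gamma A-B)^2}{AB}. \tag{A.8}
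$$

The function $\varphi$ is decreasing. At $T_0=1/(1+\gamma)$ we have $1/T_0-\kappa/2=c/2$ and $E/T_0=1-\gamma\le c$. Hence $\varphi(T_0)\ge c(2-k)/6\ge0$. If $T\le T_0$, then $N\ge\Sigma$, and (A.7) follows from (A.8).

**Step 4: The case $T>T_0$.** Here $T>\frac12$. Put $\xi=(1+\gamma)T-1>0$ and $\zeta=\xi\Delta$. Since $1/T_0-1/T=\xi/T$ and $k\le2$, we have $\varphi(T)\ge-2\xi/T$. Thus

$$
N\ge\Sigma\left(1-\frac{2\zeta}{T\Sigma}\right).
$$

Next, $\gamma A-B\ge\xi+\kappa\Delta/3$, so $(\gamma A-B)^2\ge4\kappa\zeta/3$. With $AB\le\Sigma^2/4$, identity (A.8) gives

$$
\frac1A+\frac{\gamma^2}B\ge\frac\kappa\Sigma\left(1+\frac{16\zeta}{3\Sigma^2}\right).
$$

So (A.7) holds if the product of the two factors in parentheses is at least one. After rearrangement, this condition is

$$
T\Sigma-2\zeta\ge\tfrac38\Sigma^2. \tag{A.9}
$$

Because $E/T\le1-\gamma\le c$, we have $\omega\le c\Delta$. Hence $\omega<\frac12$ and $\omega\le2(1-\gamma)\Delta$. Writing $\xi=(2T-1)-(1-\gamma)T$ and using $\Delta<1-T$, we get $2\zeta\le2(2T-1)(1-T)-T\omega$. Therefore

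$$
T\Sigma-2\zeta-\tfrac38\Sigma^2\ \ge\ 4\left(T-\tfrac58\right)^2+\tfrac1{16}+\omega\left(2T-\tfrac34-\tfrac38\omega\right)>0.
$$

This proves (A.9), and with it the lemma. ∎

### A.4 Proof of Proposition 1

For $0<\lambda<1$, strict convexity gives $\mathrm{KL}(\lambda f\|f)<(1-\lambda)\mathrm{KL}(0\|f)=(1-\lambda)\log\frac1{1-f}$. Hence $\chi<1$.

Let $(\mu,U)$ be the equilibrium under the policy, and put $V=\Phi-U$. Hospital $y$'s term in $H(V)$ is $H_y=m_y\log\frac1{1-f_y}$, and the policy generates surplus $G(U)+\sum_y\lambda_yH_y$. Let $C=G(U)+H(V)-W(\mu^0)$, which is nonnegative by Fenchel's inequality. Then

$$
L^{\mathsf{cap}}=\sum_y(1-\lambda_y)H_y-C.
$$

We have $\mu=\nabla G(U)$, and the column of $\mu$ for hospital $y$ is $\lambda_y$ times that of $\nabla H(V)$. Consequently,

$$
L(\mu)=H(V)+H^*(\mu)-\mu\cdot V-C=\sum_ym_y\,\mathrm{KL}(\lambda_yf_y\|f_y)-C.
$$

It follows that $L(\mu)\le\chi(L^{\mathsf{cap}}+C)-C\le\chi L^{\mathsf{cap}}$. Substituting this into the first inequality of (A.2) proves the claim. ∎
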